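\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\title{Sharp convergence conditions and complexity bounds for the explicit
continuation method with L-BFGS updating formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the explicit continuation method Eptctr of Luo, Lv and Xiao
for linearly constrained optimization. They proved $\liminf\|P\nabla f(x_k)\|=0$
when the gradient is Lipschitz continuous on the level set. We leave the method
unchanged and allow the Lipschitz constant $L(r)$ to grow with the distance $r$
from the initial point. We show that $\liminf\|P\nabla f(x_k)\|=0$ is guaranteed
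exactly when $\int^\infty dr/L(r)=\infty$, and that $\lim\|P\nabla f(x_k)\|=0$ is
guaranteed exactly when $L$ is bounded. Furthermore, we give matching upper and
lower bounds on the number of iterations for every rate of growth. For constant
$L$, the worst-case number has the exact order $L^3E/(\theta\epsilon)^2$, where
$E$ is the initial optimality gap, $\theta$ is the threshold of the curvature test
and $\epsilon$ is the tolerance. The lower bounds are attained by smooth functions
of two free variables, provided that $L(0)$ exceeds an absolute constant.
\end{abstract}

\section{Introduction}

The subject of this article is the problem
\begin{align}
  \min_{x\in\R^n} f(x) \quad \text{subject to} \quad Ax=b, \label{LEQ}
\end{align}
where $f$ is continuously differentiable and $A\in\R^{m\times n}$ has rank $m<n$.
Let $P=I-A^T(AA^T)^{-1}A$ and $p(x)=P\nabla f(x)$. A feasible point satisfies the
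Karush-Kuhn-Tucker (KKT) conditions exactly when $p(x)=0$.

For this problem, Luo, Lv and Xiao \cite{LLX} proposed the explicit continuation
method Eptctr. It combines a memoryless BFGS matrix (cf.\ \cite{Shanno}), a
curvature test $|s^Ty|>\theta\|s\|^2$ (cf.\ \cite{LF}) and a time step governed by a
trust-region ratio. Their Theorem 1 states that $\liminf\|p(x_k)\|=0$ if $f$ is
bounded below and $\nabla f$ is Lipschitz continuous on the level set
\[
  S_f=\{x:\ Ax=b,\ f(x)\le f(x_0)\}.
\]
No iteration bound is stated there. The constants in the proof would give
$O(L^5E\theta^{-4}\epsilon^{-2})$ iterations to reach $\|p(x_k)\|\le\epsilon$, where
$L\ge1$ is the Lipschitz constant and $E$ bounds $f(x_0)-\inf_{S_f}f$.

The analyses of related continuation methods also use a global bound on the
curvature, namely a bounded Hessian \cite{LX} or a bounded and uniformly positive
definite Hessian \cite{LXLZ}. Weaker assumptions have been treated for other
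algorithms. Mannel \cite{Mannel} modifies the curvature test of line-search L-BFGS
and proves that the gradients tend to zero when $\nabla f$ is uniformly continuous.
Diouane et al.\ \cite{DHKO} analyze trust-region methods under
$(\alpha,L_0,L_1)$-smoothness. Zhang and Hong \cite{ZH} design methods that are
confined to successive local regions, and express their complexity through the
growth of the Lipschitz constant on balls. In the negative direction, Patel and
Berahas \cite{PB} and Varner and Patel \cite{VP} construct functions with locally
Lipschitz gradients on which methods that do not evaluate $f$ diverge. These
results do not apply to Eptctr.

We determine how much growth Eptctr tolerates and what this growth costs. Let
$L(r)\ge1$ be a Lipschitz constant of $p$ on $S_f\cap\{\|x-x_0\|\le r\}$, and put
\begin{align}
  \Phi(r)=\int_0^r\frac{dt}{L(t)}, \qquad
  M(z)=\begin{cases} L(\Phi^{-1}(z)), & 0\le z<\Phi(\infty),\\
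                     \infty, & z\ge\Phi(\infty).\end{cases} \label{PHI}
\end{align}
We prove that the worst-case number of iterations lies between
\begin{align}
  \frac{c_0E}{(\theta\epsilon)^2}\,M\Big(\frac{c_0E}{\theta\epsilon}\Big)^3
  \quad\text{and}\quad
  \frac{C_0E}{(\theta\epsilon)^2}\,M\Big(\frac{C_0E}{\theta\epsilon}\Big)^3
  \label{MAIN}
\end{align}
for $\epsilon^2\le c_0E$, where $c_0$ and $C_0$ are absolute constants. In
particular, the Lipschitz assumption of \cite{LLX} can be replaced by
$\Phi(\infty)=\infty$, and by no weaker condition on $L$. Under the original
assumption, the lower limit becomes a limit, and the exact complexity is
$\Theta(L^3E\theta^{-2}\epsilon^{-2})$. The lower bound and the necessity
statements require $n-m\ge2$ and that $L(0)$ exceeds an absolute constant.

The new condition allows the Hessian to grow like $\|x\|\log\|x\|$. For instance, it
covers $f(x)=\cos\big((1+\|x\|^2)^{3/4}\big)$, whose gradient is neither bounded nor
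uniformly continuous on $S_f$ when $f(x_0)>-1$. It resembles the classical
divergent-series condition on the model Hessians of trust-region methods
\cite{Toint}, but it concerns the objective function and not the iterates.

Section 2 recalls the method and gives three estimates for its search directions.
Section 3 proves the upper bound and the convergence theorem. Section 4
constructs the examples that show their sharpness, and section 5 concludes.

\section{The explicit continuation method and its L-BFGS directions}

We first state the method, with attention to what happens after a rejected step.
Then we derive the properties of the updating formula that the analysis needs.
All norms are Euclidean.

\subsection{The trusty time-stepping scheme}

For $s^Ty\ne0$, define
\[
  H(s,y)=I-\frac{ys^T+sy^T}{y^Ts}+2\frac{y^Ty}{(y^Ts)^2}\,ss^T .
\]
This matrix does not change when $s$ or $y$ is multiplied by a nonzero number.
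We write $f_k=f(x_k)$ and $p_k=p(x_k)$. The point $x_0$ is feasible, as it is after
the preprocessing in \cite{LLX}. Algorithm \ref{ALG} uses the parameter values of
\cite{LLX}, except that $\theta$, which equals $10^{-6}$ there, may be any number in
$(0,1]$. An \emph{absolute} constant depends only on these fixed values.

\begin{algorithm}[ht]
\caption{The Eptctr method \cite{LLX}}\label{ALG}
\begin{algorithmic}[1]
\STATE Set $k=0$, $\Delta t_0=10^{-2}$, $\eta_a=10^{-6}$ and $(\bar s_0,\bar y_0)=(0,0)$.
\WHILE{$\|p_k\|>\epsilon$}
\STATE Set $H_k=H(\bar s_k,\bar y_k)$ if $|\bar s_k^T\bar y_k|>\theta\|\bar s_k\|^2$
       (the curvature test), and $H_k=I$ otherwise.
\STATE Set $\alpha_k=\Delta t_k/(1+\Delta t_k)$, $d_k=-H_kp_k$, $s_k=\alpha_kd_k$ and
       \[\rho_k=\frac{f(x_k)-f(x_k+s_k)}{(1-\alpha_k/2)(-p_k^Ts_k)}.\]
\IF{$\rho_k>\eta_a$}
\STATE Accept: $x_{k+1}=x_k+s_k$, $y_k=p_{k+1}-p_k$, $(\bar s_{k+1},\bar y_{k+1})=(s_k,y_k)$.
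\ELSE
\STATE Reject: $x_{k+1}=x_k$, $(\bar s_{k+1},\bar y_{k+1})=(s_k,\bar y_k)$.
\ENDIF
\STATE Set $\Delta t_{k+1}=2\Delta t_k$ if $|1-\rho_k|\le\frac14$,
       $\Delta t_{k+1}=\frac12\Delta t_k$ if $|1-\rho_k|\ge\frac34$, and
       $\Delta t_{k+1}=\Delta t_k$ otherwise. Increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By induction, $\bar s_k$, $\bar y_k$ and $s_k$ lie in the null space of $A$, and
$x_k\in S_f$. A rejection halves the time step, and an iteration that doubles the
time step is accepted.

\begin{remark}\label{RULES}
Line 8 follows the pseudocode of \cite{LLX}, which pairs the rejected step with the
old gradient difference. The bound $\|\bar y_k\|\le L\|\bar s_k\|$, on which the proof
of \cite[Lemma 3]{LLX} rests, is not available for such a pair, so we need a
different argument. There are two other natural rules for line 8. One keeps the old
pair, which keeps the direction, as in \cite{LXLZ}. The other stores $(0,0)$, which
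is the updating formula of \cite{LLX} read with $s_k=x_{k+1}-x_k$. All our results
hold for each of the three rules.
\end{remark}

We call iteration $k$ \emph{stale} if line 8 is used as displayed, iteration $k-1$
was rejected, and the curvature test holds at iteration $k$. All other iterations
are \emph{regular}. Under the two other rules every iteration is regular.

\subsection{Estimates for the L-BFGS updating formula}

Part (i) of the next lemma is essentially contained in \cite[Lemma 1]{LLX} and its
proof. Parts (ii) and (iii) control stale iterations. They do not depend on the
angle between $s$ and $y$.

\begin{lemma}\label{LEMH}
Let $s^Ty\ne0$, $p\ne0$, $c=|s^Ty|/(\|s\|\|y\|)$ and $d=-H(s,y)p$.
\begin{enumerate}
\item[(i)] The eigenvalues of $H(s,y)$ lie in $[1/2,\,2/c^2]$.
\item[(ii)] $(p^Td)^2/\|d\|^2\ge\frac58\,(p^Ts)^2/\|s\|^2$.
\item[(iii)] If $d'=-H(d,y)p$ and $d''=-H(d',y)p$ are defined, then
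$\|d''\|\le27\|d'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H(s,y)$, $u=s/\|s\|$ and $v=y/\|y\|$.

(i) Multiplication shows that $H^{-1}=I-uu^T+vv^T$. Its eigenvalues belong to
$\{1,\,1\pm\sqrt{1-c^2}\}\subset[c^2/2,\,2]$.

(ii) Put $z=s/(v^Ts)$, $a=z^Tp$, $q=p-av$ and $\omega=\|q\|$. Then $\|z\|=1/c\ge1$,
$z^Tq=0$ and $H=I-zv^T-vz^T+2zz^T$. Hence
\begin{align}
  Hp=q+(a-v^Tq)z,\qquad v^THp=a,\qquad Q:=p^THp=a^2+\omega^2. \label{HP}
\end{align}
It follows that $\|d\|^2\le\|z\|^2\big(\omega^2+(|a|+\omega)^2\big)$. Moreover,
\[
  8(a^2+\omega^2)^2-5a^2\big(\omega^2+(|a|+\omega)^2\big)
  =(2\omega-|a|)^2(2\omega^2+2|a|\omega+3a^2)\ge0 .
\]
Thus $Q^2/\|d\|^2\ge\frac58a^2/\|z\|^2$, which is the assertion.

(iii) Let $z',a',Q'$ and $z'',a'',Q''$ be the corresponding quantities for the pairs
$(d,y)$ and $(d',y)$. By \eqref{HP}, we have $z'=-d/a$ and $a'=Q/a$. Hence
$|a'|\ge\sqrt Q\ge\|p\|/\sqrt2$, and
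\[
  Q'\le a'^2+(\|p\|+|a'|)^2\le7a'^2 .
\]
In the same way, $z''=-d'/a'$, $|a''|=Q'/|a'|\le7|a'|$ and $Q''\le7a''^2\le343a'^2$.
Part (i) now gives $\|d''\|^2\le2\|z''\|^2Q''\le686\|d'\|^2$.
\end{proof}

We denote the length and the downhill slope of the trial step by
\[
  \ell_k=\|s_k\|,\qquad \sigma_k=-p_k^Ts_k/\ell_k\le\|p_k\|.
\]
Let $c_k=|\bar s_k^T\bar y_k|/(\|\bar s_k\|\|\bar y_k\|)$ if the curvature test holds,
and $c_k=1$ otherwise. Lemma \ref{LEMH}(i) gives $p_k^TH_kp_k\ge\|p_k\|^2/2$ and
$\|d_k\|^2\le2c_k^{-2}p_k^TH_kp_k$. Therefore
\begin{align}
  \sigma_k\ell_k\ge\tfrac12\alpha_k\|p_k\|^2,\qquad
  \sigma_k\ge\tfrac12c_k\|p_k\|,\qquad
  \ell_k\le2\alpha_k\sigma_k/c_k^2, \label{BASIC}
\end{align}
and every accepted step satisfies
\begin{align}
  f_k-f_{k+1}\ge\tfrac12\eta_a\sigma_k\ell_k\ge\tfrac14\eta_a\alpha_k\|p_k\|^2.
  \label{DEC}
\end{align}
Let $i$ be the last accepted iteration before $k$, and suppose that
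$\|y_i\|\le\Lambda\ell_i$ with $\Lambda\ge1$. The curvature test and
Lemma \ref{LEMH}(ii) yield
\begin{align}
  & c_k\ge\theta/\Lambda && \text{if $k$ is regular,} \label{REG}\\
  & c_k>\theta\ell_{k-1}/\|y_i\| \quad\text{and}\quad
    \sigma_k^2\ge\tfrac58\sigma_{k-1}^2 && \text{if $k$ is stale.} \label{STALE}
\end{align}
If there is no such $i$, then $\bar y_k=0$, so $k$ is regular, $c_k=1$ and
$\sigma_k=\|p_k\|$.

\section{Algorithm Analysis}

A \emph{growth function} is a continuous nondecreasing function
$L:[0,\infty)\to[1,\infty)$. For $E>0$, let $\cF(L,E)$ be the class of continuously
differentiable functions $f$ such that $f(x_0)-\inf_{S_f}f\le E$ and, for all $r\ge0$,
\begin{align}
  \|p(x)-p(x')\|\le L(r)\|x-x'\|
  \quad\text{if } x,x'\in S_f,\ \|x-x_0\|\le r,\ \|x'-x_0\|\le r. \label{GROW}
\end{align}
Every $C^2$ function that is bounded below on $S_f$ belongs to such a class. The
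functions considered in \cite{LLX} belong to a class with constant $L$. Throughout
this section $f\in\cF(L,E)$, and $\Phi$ and $M$ are given by \eqref{PHI}.

We first bound the distance that the iterates can travel. The reason is that a step
is either short compared with the last accepted step or has a controlled angle
with $-p_k$. Put $C_1=432/\eta_a$.

\begin{lemma}\label{LEMLEN}
Let $i<k$ be consecutive accepted iterations, and let $\|y_i\|\le\Lambda\ell_i$ with
$\Lambda\ge1$. Then
\begin{align}
  \ell_k\le\frac{\ell_i}{2}+\frac{C_1\Lambda}{2\theta}\,\frac{f_k-f_{k+1}}{\|p_k\|}.
  \label{LEN}
\end{align}
For the first accepted iteration $k$, the same holds with $\ell_i$ replaced by $0$.
\end{lemma}

\begin{proof}
By \eqref{DEC}, it suffices to prove $\sigma_k\ge\theta\|p_k\|/(108\Lambda)$ when
$\ell_k>\ell_i/2$. This is clear for the first accepted iteration. Otherwise, let $j$
be the last regular iteration with $i<j\le k$. It exists because $i+1$ is regular,
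and $p_j=p_k$. If $j\ge k-2$, then \eqref{BASIC}, \eqref{REG} and \eqref{STALE} give
$\sigma_k\ge\frac58\sigma_j\ge\frac5{16}\theta\|p_k\|/\Lambda$.

If $j<k-2$, the iterations $k-2$, $k-1$ and $k$ are stale. Since
$\alpha_k\le\alpha_{k-1}$, Lemma \ref{LEMH}(iii) gives $\ell_k\le27\ell_{k-1}$. Hence
\[
  c_k>\frac{\theta\ell_{k-1}}{\|y_i\|}\ge\frac{\theta\ell_k}{27\Lambda\ell_i}
  >\frac{\theta}{54\Lambda},
\]
and the second inequality of \eqref{BASIC} completes the proof.
\end{proof}

\begin{lemma}\label{LEMRAD}
Let $r_k=\sum_{j<k}\|x_{j+1}-x_j\|$. If $\|p_k\|>\epsilon>0$ for all $k<N$, then
$\Phi(r_N)\le C_1E/(\theta\epsilon)$.
\end{lemma}

\begin{proof}
The points $x_0,\dots,x_k$ are within distance $r_k$ of $x_0$. Thus \eqref{LEN} holds
with $\Lambda=L(r_k)\ge L(r_i)$, and
\[
  \frac{\ell_k}{L(r_k)}\le\frac{\ell_i}{2L(r_i)}+\frac{C_1(f_k-f_{k+1})}{2\theta\epsilon}.
\]
Let $S$ be the sum of $\ell_k/L(r_k)$ over the accepted $k<N$. Summation gives
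$S\le S/2+C_1E/(2\theta\epsilon)$. Since $L$ is nondecreasing, $\Phi(r_N)\le S$.
\end{proof}

Assumption \eqref{GROW} says nothing about points outside $S_f$. The following
standard continuity argument shows that short trial steps do not meet such points.

\begin{lemma}\label{LEMSEG}
Let $x\in S_f$, $As=0$, $s\ne0$ and $\sigma:=-p(x)^Ts/\|s\|\ge\Lambda\|s\|$, where
$\Lambda>0$. Assume that $\|p(x')-p(x)\|\le\Lambda\|x'-x\|$ for all $x'\in S_f$ with
$\|x'-x\|\le\|s\|$. Then $x+s\in S_f$ and
\[
  \big|f(x+s)-f(x)+\sigma\|s\|\big|\le\tfrac12\Lambda\|s\|^2 .
\]
\end{lemma}

\begin{proof}
Let $t\in[0,1]$ be maximal such that the segment $[x,x+ts]$ lies in $S_f$. Since
$\sigma>0$, we have $t>0$. Integration along this segment gives
$|f(x+ts)-f(x)+t\sigma\|s\||\le\frac12\Lambda t^2\|s\|^2$. Hence $f(x+ts)<f(x)$, and
maximality forces $t=1$.
\end{proof}

Next we study small time steps. We say that $\Lambda\ge1$ is \emph{admissible up to
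$N$} if, for every $k<N$, we have $\|y_i\|\le\Lambda\ell_i$ for all accepted $i<k$, and
\[
  \|p(x')-p_k\|\le\Lambda\|x'-x_k\|
  \quad\text{for all } x'\in S_f \text{ with } \|x'-x_k\|\le\|p_k\|/\Lambda .
\]
A \emph{run} is a maximal sequence of consecutive rejected iterations among the
indices $k<N$.

\begin{lemma}\label{LEMDT}
Let $\Lambda$ be admissible up to $N$, and put $\delta=\theta^2/(8\Lambda^3)$.
\begin{enumerate}
\item[(i)] If $k<N$, $\Delta t_k\le\delta$ and the time step is not doubled, then $k$
is stale, and
\begin{align}
  \ell_k>\frac{\sigma_k}{4\Lambda},\qquad \Delta t_k>\frac{c_k^2}{8\Lambda}. \label{FAIL}
\end{align}
\item[(ii)] Suppose that a run contains $J\ge1$ iterations with $\Delta t_k\le\delta$.
Then it also contains an iteration with $\Delta t_k>\delta$, it directly follows an
accepted iteration $i$, and
\[
  J\le29+5Z,\qquad Z:=\frac{\Lambda\|y_i\|}{\theta\|p_{i+1}\|}.
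\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\ell_k\le\sigma_k/(4\Lambda)$. Lemma \ref{LEMSEG} gives
$|(1-\alpha_k/2)\rho_k-1|\le1/8$. Since $\alpha_k\le1/9$, we obtain
$\frac78\le\rho_k\le\frac98\cdot\frac{18}{17}<\frac54$, so the time step is doubled.
This proves the first inequality of \eqref{FAIL}. The second follows from the last
inequality of \eqref{BASIC}. It implies $c_k<\theta/\Lambda$, so $k$ is stale by
\eqref{REG}.

(ii) The time steps decrease in a run, so the $J$ iterations are its last ones, say
$j,\dots,k$. They are stale by (i). Hence $j-1$ belongs to the run and
$\Delta t_{j-1}>\delta$. Also $\bar y_j\ne0$, so the run follows an accepted iteration
$i$. Write $p=p_{i+1}$. From \eqref{BASIC} and \eqref{STALE}, we have
\[
  \sigma_j\ge\tfrac34\sigma_{j-1},\qquad
  \sigma_j\ge\frac{\theta\ell_{j-1}\|p\|}{2\|y_i\|}.
\]
We multiply these inequalities and use
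$\sigma_{j-1}\ell_{j-1}\ge\frac12\alpha_{j-1}\|p\|^2\ge\frac49\delta\|p\|^2$. This gives
\[
  \sigma_j^2\ge\frac{\theta\delta\|p\|^3}{6\|y_i\|}=\frac{\theta^2\|p\|^2}{48\Lambda^2Z}.
\]
We may assume $J\ge2$. Then $\sigma_{k-1}^2\ge(5/8)^{J-2}\sigma_j^2$ by \eqref{STALE}.
Moreover, \eqref{FAIL} at $k-1$ gives
$c_k>\theta\ell_{k-1}/\|y_i\|>\sigma_{k-1}/(4Z\|p\|)$. By \eqref{FAIL} at $k$,
\[
  2^{1-J}\delta\ge\Delta t_k>\frac{c_k^2}{8\Lambda}
  >\Big(\frac58\Big)^{J-2}\frac{\delta}{768Z^3}.
\]
Thus $(5/4)^{J-2}<384Z^3$. Taking logarithms and using $\ln Z\le Z/\mathrm{e}$, we
obtain $J\le29+5Z$.
\end{proof}

These lemmas give the upper bound in \eqref{MAIN}. Let $N_\epsilon(f)$ be the first
index $k$ with $\|p_k\|\le\epsilon$, and let $N_\epsilon(f)=\infty$ if there is none.
It counts both accepted and rejected iterations.

\begin{theorem}\label{THMUP}
There is an absolute constant $C_0$ such that, for every growth function $L$, every
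$f\in\cF(L,E)$, $\theta\in(0,1]$ and $0<\epsilon\le\sqrt E$,
\[
  N_\epsilon(f)\le\frac{C_0E}{(\theta\epsilon)^2}\,
  M\Big(\frac{C_0E}{\theta\epsilon}\Big)^3 .
\]
\end{theorem}

\begin{proof}
Put $z=C_1E/(\theta\epsilon)$ and $\Lambda=M(2z)$. We will take $C_0\ge2C_1$, so we
may assume $\Lambda<\infty$. Let $N\le N_\epsilon(f)$ be finite. It suffices to bound
$N$ by an absolute multiple of
\[
  X:=\Lambda^3E/(\theta\epsilon)^2\ge\Lambda^3/\theta^2\ge1 .
\]

First, we check that $\Lambda$ is admissible up to $N$. Let $R=\Phi^{-1}(z)$. Since
$\Phi$ is concave, $\Phi(2R)\le2z$, and hence $L(2R)\le\Lambda$. Since
$1\le L\le\Lambda$ on $[0,R]$, we have $z\le R\le\Lambda z$. Lemma \ref{LEMRAD} gives
$r_N\le R$. Suppose that $\|p_k\|>\Lambda R$ for some $k<N$. Then Lemma \ref{LEMSEG}
with $s=-Rp_k/\|p_k\|$ gives
\[
  f_k-f(x_k+s)\ge\tfrac12R\|p_k\|>\tfrac12z\epsilon>E,
\]
which is impossible. Therefore all points in the definition of admissibility are
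within distance $2R$ of $x_0$, and \eqref{GROW} applies.

Now we divide the iterations $k<N$ into four groups, with $\delta$ as in
Lemma \ref{LEMDT}.

(a) Let $N_1$ count the accepted iterations with $\Delta t_k>\delta/2$. For these,
$\alpha_k\ge4\delta/9$. Thus \eqref{DEC} gives
$N_1\le9E/(\eta_a\delta\epsilon^2)=72X/\eta_a$.

(b) Let $N_2$ count the rejected iterations with $\Delta t_k>\delta$. Each of them
decreases the integer $\max\{0,\lceil\log_2(\Delta t_k/\delta)\rceil\}$ by one. This
integer increases only at iterations of group (a), and then by one. Its initial
value is at most $\Delta t_0/\delta\le X$. Hence $N_2\le N_1+X$.

(c) Let $N_3$ count the rejected iterations with $\Delta t_k\le\delta$. By
Lemma \ref{LEMDT}(ii), they lie in at most $N_2$ runs. These runs follow distinct
accepted iterations $i$, and $Z\le\Lambda^2\ell_i/(\theta\epsilon)$ for each of them.
Since $r_N\le\Lambda z$, we get
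\[
  N_3\le29N_2+\frac{5\Lambda^2r_N}{\theta\epsilon}\le29N_2+5C_1X .
\]

(d) Let $N_4$ count the accepted iterations with $\Delta t_k\le\delta/2$. A stale
iteration follows a rejection, so there are at most $N_2+N_3$ stale iterations. By
Lemma \ref{LEMDT}(i), every regular iteration of group (d) decreases the integer
$\max\{0,\lfloor\log_2(\delta/\Delta t_k)\rfloor\}$ by one. This integer is at most $3$
initially. It increases, by one, only when a time step $\Delta t_k\le\delta$ is halved,
and then $k$ is stale. Hence $N_4\le3+2(N_2+N_3)$.

Adding the four bounds proves the theorem.
\end{proof}

We can now strengthen \cite[Theorem 1]{LLX}. Part (i) below weakens its hypothesis,
and part (ii) improves its conclusion. Part (iii) combines Lemma \ref{LEMLEN} with
the argument of Absil, Mahony and Andrews \cite{AMA}.

\begin{theorem}\label{THMCONV}
Let $f\in\cF(L,E)$, and suppose that Algorithm \ref{ALG} with $\epsilon=0$ does not
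terminate.
\begin{enumerate}
\item[(i)] If $\int_0^\infty dr/L(r)=\infty$, then $\liminf_{k\to\infty}\|p_k\|=0$.
\item[(ii)] If $L$ is bounded or $\{x_k\}$ is bounded, then $\lim_{k\to\infty}\|p_k\|=0$.
\item[(iii)] If $\{x_k\}$ is bounded and $f$ is real analytic, then
$\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a KKT point of \eqref{LEQ}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $M$ is finite everywhere. By Theorem \ref{THMUP},
$\inf_k\|p_k\|=0$. Since no $p_k$ vanishes, the lower limit is zero.

(ii) Let $G=\sup_k\|p_k\|$. If $L$ is bounded, take $\Lambda=\sup L$. Then
Lemma \ref{LEMSEG} with $s=-p_k/\Lambda$ gives $G^2\le2\Lambda E$. If
$\|x_k-x_0\|\le R$ for all $k$, then $G<\infty$, and we take $\Lambda=\max\{G,L(R+1)\}$.
In both cases $\Lambda$ is admissible up to every $N$. By Lemma \ref{LEMDT}(ii),
infinitely many iterations are accepted.

Suppose that $\limsup\|p_k\|>2\eta>0$. Then there are arbitrarily large $k$ such that
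$k-1$ is accepted and $\|p_k\|\ge2\eta$. Fix one of them. By Lemma \ref{LEMDT}(i) and
induction, the iterations from $k$ on are regular and double the time step until
the first index $j\ge k$ with $\Delta t_j>\delta$. In particular,
$\sum_{k\le l<j}\Delta t_l\le2\delta$. For $k\le l<j$, inequalities \eqref{BASIC} and
\eqref{REG} give
\[
  \|p_{l+1}-p_l\|\le\Lambda\ell_l\le\frac{\Delta t_l}{4\delta}\|p_l\| .
\]
Hence $\|p_j\|\ge\|p_k\|/2\ge\eta$. Let $l\ge j$ be the next accepted iteration. Then
$p_l=p_j$, and Lemma \ref{LEMDT}(ii) gives
$\Delta t_l\ge2^{-30-10\Lambda G/(\theta\eta)}\delta$. By \eqref{DEC}, the decrease
$f_l-f_{l+1}$ exceeds a positive number independent of $k$. This contradicts the
convergence of $\{f_k\}$.

(iii) We use the \L{}ojasiewicz gradient inequality (see \cite{AMA}) for the
restriction of $f$ to the feasible set. For each feasible $x^*$, it provides $C>0$
and $\nu\in(0,1)$ such that $|f(x)-f(x^*)|^\nu\le C\|p(x)\|$ for all feasible $x$ near
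$x^*$. The cluster points of $\{x_k\}$ form a compact set on which $f$ equals
$f_\infty=\lim f_k$. A finite cover of this set yields $C$ and $\nu$ such that
$(f_k-f_\infty)^\nu\le C\|p_k\|$ for all large $k$. By concavity,
\[
  \frac{f_k-f_{k+1}}{\|p_k\|}\le\frac{C}{1-\nu}
  \big[(f_k-f_\infty)^{1-\nu}-(f_{k+1}-f_\infty)^{1-\nu}\big].
\]
Thus the last term of \eqref{LEN} is summable, and so are the lengths of the accepted
steps. The limit of $x_k$ is a KKT point by (ii).
\end{proof}

\section{Worst-Case Examples}

In this section we show that Theorem \ref{THMUP} and the conditions on $L$ in
Theorem \ref{THMCONV} are sharp. As in \cite{CGT,Masc,PB}, we first prescribe the
values and gradients that the method sees, and then interpolate them. All steps in
the prescribed trajectories are accepted, so the three rules of Remark \ref{RULES}
agree. It suffices to construct unconstrained examples in one or two variables with
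$x_0=0$. They become instances of \eqref{LEQ} when the variables are read as
coordinates of $x-x_0$ along orthonormal vectors in the null space of $A$.

\subsection{A trajectory with almost level steps}

The gradients will stay close to a multiple of $e=(0,1)^T$. Small oscillations of the
gradient will pass the curvature test and turn the steps until they are almost
orthogonal to $e$.

Let $s=(\zeta,-1)^T$ and $v=(\beta,1)^T$, where $\zeta\ge0$, $0\le\beta\le1/4$ and
$\beta\zeta\le5/16$. Put $D=1-\beta\zeta$ and $W=1+2\beta^2+\beta^2\zeta^2$. Direct
substitution gives
\begin{align}
  -H(s,v)e=\frac{W}{D^2}\binom{T_\beta(\zeta)}{-1},\qquad
  -H(s,v)v=\frac{1+\beta^2}{D}\binom{\zeta}{-1}, \label{TURN}
\end{align}
where $T_\beta(\zeta)=\zeta+\beta D(1+\zeta^2)/W$. Since $11/16\le D\le1$ and
$1\le W\le313/256$, we have
\begin{align}
  1\le\frac{W}{D^2}\le2.6,\qquad \frac{1+\beta^2}{D}\le1.6,\qquad
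  \frac\beta4(1+\zeta)^2\le T_\beta(\zeta)-\zeta\le\beta(1+\zeta)^2. \label{TURNB}
\end{align}

Fix $\gamma>0$ and a constant $K\ge1$, to be chosen later, and assume $L(0)\ge100K$.
Let $\tau(x)=\frac12(1,-1)x$ and $\tau_k=\tau(x_k)$. Cycle $j$ consists of the
iterations $2j$ and $2j+1$. We shall see that all directions have the form
\begin{align}
  d_k=\gamma\xi_k(\zeta_k,-1)^T,\qquad 1\le\xi_k\le4,\quad \zeta_k\ge0. \label{FORM}
\end{align}
At the start of cycle $j$, define
\[
  t_j=\Delta t_{2j},\quad w_j=1+\zeta_{2j},\quad h_j=t_jw_j^2,\quad
  \mu_j=10\theta h_j,\quad \lambda_j=L(\tau_{2j})/K .
\]
We distinguish three kinds of cycles:
\begin{itemize}
\item \emph{shrinking}, if $h_j>2/\lambda_j$: set $\beta_j=0$ and $\rho_{2j+1}=1/8$;
\item \emph{turning}, if $h_j\le2/\lambda_j$ and $w_j\le\lambda_j/\theta$: set
      $\beta_j=1/(4w_j)$ and $\rho_{2j+1}=1/2$;
\item \emph{steady}, otherwise: set $\beta_j=0$ and $\rho_{2j+1}=1/2$.
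\end{itemize}
In every cycle set $\rho_{2j}=1/2$ and $v_j=(\beta_j,1)^T$. We prescribe $f_0=0$ and
\begin{align}
  p_{2j}=\gamma e,\qquad p_{2j+1}=\gamma(e+\mu_jv_j),\qquad
  f_{k+1}=f_k+\rho_k(1-\alpha_k/2)\,p_k^Ts_k. \label{DATA}
\end{align}
With these data, Algorithm \ref{ALG} accepts every step. It halves the time step at
the end of each shrinking cycle and leaves it unchanged at all other iterations.

\begin{lemma}\label{LEMTRAJ}
The construction is well defined, and \eqref{FORM} holds. For all $j$ and
$k\in\{2j,2j+1\}$,
\begin{align}
  & 1/\lambda_j\le h_j\le0.08,\qquad w_j\le2\lambda_j/\theta, \label{INV}\\
  & \tfrac14u_j\le\tau_{k+1}-\tau_k\le\tfrac52u_j,\qquad
    0<f_k-f_{k+1}\le4t_j\gamma^2, \label{INC}
\end{align}
where $u_j=\gamma t_jw_j$. In a turning cycle, $\frac{17}{16}w_j\le w_{j+1}\le2w_j$.
In the other cycles, $w_{j+1}=w_j$. Finally, $\tau_k\to\infty$.
\end{lemma}

\begin{proof}
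We have $d_0=-\gamma e$, $w_0=1$, $h_0=10^{-2}$ and $\lambda_0\ge100$. Assume that
\eqref{FORM} holds for $k=2j$ and that \eqref{INV} holds for $j$. Then $\mu_j\le0.8$.

Let $k\in\{2j,2j+1\}$, so that $y_k=\pm\gamma\mu_jv_j$. If \eqref{FORM} holds for $k$
and $1+\zeta_k\le\frac54w_j$, then $\beta_j\zeta_k\le5/16$ and
\[
  \frac{|s_k^Ty_k|}{\|s_k\|^2}
  =\frac{\mu_j(1-\beta_j\zeta_k)}{\alpha_k\xi_k(1+\zeta_k^2)}
  \ge\frac{10\theta t_jw_j^2\cdot\frac{11}{16}}{4t_j\cdot\frac{25}{16}w_j^2}>\theta .
\]
In this case $H_{k+1}=H(s_k,v_j)$. This applies to $k=2j$. By \eqref{TURN} and
\eqref{TURNB}, the direction $d_{2j+1}$ has the form \eqref{FORM}, because
$2.6+1.6\mu_j\le4$. Also $\zeta_{2j+1}$ is a convex combination of $\zeta_{2j}$ and
$T_{\beta_j}(\zeta_{2j})$, so $w_j\le1+\zeta_{2j+1}\le\frac54w_j$. Therefore the
computation applies to $k=2j+1$ as well, and $d_{2j+2}$ has the form \eqref{FORM} with
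$\zeta_{2j+2}=T_{\beta_j}(\zeta_{2j+1})$. The statements about $w_{j+1}$ follow from
\eqref{TURNB}.

Next, $t_j/2\le\alpha_k\le t_j$,
$\tau_{k+1}-\tau_k=\frac12\alpha_k\gamma\xi_k(1+\zeta_k)$ and
$0<-p_k^Ts_k\le\alpha_k\gamma^2\xi_k(1+\mu_j)$. This gives \eqref{INC}, and hence
$\lambda_{j+1}\ge\lambda_j\ge100$. In a shrinking cycle, $h_{j+1}=h_j/2>1/\lambda_j$.
In a turning cycle, $h_j\le h_{j+1}\le8/\lambda_j$ and $w_{j+1}\le2\lambda_j/\theta$.
A steady cycle changes neither $h_j$ nor $w_j$. Thus \eqref{INV} holds for $j+1$.

If $\tau_k$ were bounded, then $\lambda_j$ would be bounded. By \eqref{INV},
$u_j=\gamma h_j/w_j$ would be bounded away from zero, which contradicts \eqref{INC}.
\end{proof}

\subsection{The lower complexity bound}

Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.
Fix also a smooth function $\psi$ on $\R^2$ that equals $1$ near the origin and is
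supported in the unit ball. We use them to interpolate the data \eqref{DATA}.

\begin{lemma}\label{LEMINT}
For a suitable absolute constant $K$, there is $F\in C^\infty(\R^2)$ with $F(x_k)=f_k$
and $\nabla F(x_k)=p_k$ for all $k$, and
\[
  \|\nabla F(x)\|\le K\gamma,\qquad \|\nabla^2F(x)\|\le\tfrac12L(\|x\|)
  \qquad\text{for all } x .
\]
\end{lemma}

\begin{proof}
Put $a_k=f_k-\gamma e^Tx_k$. The increment
$a_{k+1}-a_k=\alpha_k\xi_k\gamma^2-(f_k-f_{k+1})$ has absolute value at most
$4t_j\gamma^2$ in cycle $j$. Let $\varphi=0$ on $(-\infty,0]$, and let
\[
  \varphi(t)=a_k+(a_{k+1}-a_k)\,\chi\Big(\frac{t-\tau_k}{\tau_{k+1}-\tau_k}\Big)
  \quad\text{for } \tau_k\le t\le\tau_{k+1}.
\]
Define
\[
  F(x)=\gamma e^Tx+\varphi(\tau(x))+\sum_{j\ge0}\gamma\mu_j\,v_j^T(x-x_{2j+1})\,
  \psi\Big(\frac{4(x-x_{2j+1})}{u_j}\Big).
\]
By \eqref{INC} and $|\tau(x)|\le\|x\|/\sqrt2$, the $j$th summand is supported in the
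open strip $\tau_{2j}<\tau(x)<\tau_{2j+2}$. Since $\tau_k\to\infty$, the function $F$ is
smooth, and it has the required values and gradients.

For $\tau(x)\le0$, we have $F(x)=\gamma e^Tx$. On the closure of the $j$th strip, we
differentiate and use
\[
  \frac{t_j\gamma^2}{u_j}=\frac{\gamma}{w_j},\qquad
  \frac{t_j\gamma^2}{u_j^2}=\frac1{h_j},\qquad
  \frac{\gamma\mu_j}{u_j}=10\theta w_j .
\]
With a constant $K_1\ge1$ that depends only on $\chi$ and $\psi$, we obtain
\begin{align}
  \|\nabla F-\gamma e\|\le K_1\gamma\Big(\frac1{w_j}+\mu_j\Big),\qquad
  \|\nabla^2F\|\le K_1\Big(\frac1{h_j}+10\theta w_j\Big)\le21K_1\lambda_j. \label{DER}
\end{align}
On this strip $\|x\|\ge\tau_{2j}$, so $\lambda_j\le L(\|x\|)/K$. We take $K=42K_1$.
\end{proof}

It remains to bound $F$ from below and to count the cycles.

\begin{theorem}\label{THMLOW}
There are absolute constants $c_0>0$ and $L_*\ge1$ with the following property. Let
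$n-m\ge2$, let $L$ be a growth function with $L(0)\ge L_*$, and let $\theta\in(0,1]$
and $0<\epsilon\le\sqrt{c_0E}$. Then some $C^\infty$ function $f\in\cF(L,E)$ satisfies
\[
  N_\epsilon(f)\ge\frac{c_0E}{(\theta\epsilon)^2}\,
  M\Big(\frac{c_0E}{\theta\epsilon}\Big)^3 .
\]
In particular, if $\Phi(\infty)\le c_0E/(\theta\epsilon)$, then $\|p_k\|>\epsilon$ for
all $k$.
\end{theorem}

\begin{proof}
Take $L_*\ge100K$ and $\gamma=2\epsilon$. Fix a smooth function $\Psi\ge-1$ on $\R$
such that $\Psi(t)=t$ for $t\ge-1/2$, $0\le\Psi'\le1$, and $\Psi''$ is bounded. Put
$f=E\,\Psi(F/E)$. Then $f(0)=0$, $f\ge-E$ and
\[
  \|\nabla^2f(x)\|\le\tfrac12L(\|x\|)+K^2\gamma^2\sup|\Psi''|/E .
\]
We choose $c_0$ so small that the last term is at most $1/2$ and $3\gamma^2\le E/8$.
Then $f\in\cF(L,E)$. Applied to $f$, Algorithm \ref{ALG} follows the trajectory of
Lemma \ref{LEMTRAJ} as long as the prescribed values satisfy $f_k\ge-E/2$. On this
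trajectory $\|p_k\|\ge\gamma>\epsilon$.

By \eqref{INC}, the decrease in cycle $j$ is at most $8t_j\gamma^2\le0.08\gamma^2$.
Number the shrinking cycles and the turning cycles separately by $i=0,1,\dots$. The
$i$th shrinking cycle has $t_j=10^{-2}2^{-i}$. The $i$th turning cycle has
$t_j=h_j/w_j^2\le0.02\,(16/17)^{2i}$. Hence the total decrease in all cycles of these
two kinds is at most $2\gamma^2$.

In a steady cycle, $h_j\le2/\lambda_j$ and $w_j>\lambda_j/\theta$. Since
$t_j=h_j/w_j^2=u_j/(\gamma w_j)$, we get the two bounds
\begin{align}
  f_{2j}-f_{2j+2}\le\frac{16K^3\gamma^2\theta^2}{L(\tau_{2j})^3},\qquad
  f_{2j}-f_{2j+2}\le16K\gamma\theta\,\frac{\tau_{2j+2}-\tau_{2j}}{L(\tau_{2j})}.
  \label{STEADY}
\end{align}
In every cycle $\tau_{2j+2}-\tau_{2j}\le5u_j\le\gamma$, and therefore
\[
  \frac{\tau_{2j+2}-\tau_{2j}}{L(\tau_{2j})}\le\Phi(\tau_{2j+2})-\Phi(\tau_{2j})
  +\frac{\gamma}{L(\tau_{2j})}-\frac{\gamma}{L(\tau_{2j+2})}.
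\]
Summing over the cycles and using $L(0)\ge100K$, we find
\begin{align}
  -f_{2j}\le3\gamma^2+16K\gamma\theta\,\Phi(\tau_{2j})\quad\text{for all } j. \label{TOTAL}
\end{align}

If $f_{2j}\ge-E/2$ for all $j$, then $N_\epsilon(f)=\infty$ and we are done. Otherwise,
let $J_1$ be the first $j$ with $f_{2j}\le-E/4$, and let $J_2$ be the last $j$ with
$f_{2j}\ge-E/2$. For $j\ge J_1$, inequality \eqref{TOTAL} gives
$\Phi(\tau_{2j})\ge z:=E/(256K\theta\epsilon)$, and so $M(z)\le L(\tau_{2j})<\infty$. We
have $f_{2J_1}-f_{2J_2}\ge E/4-0.16\gamma^2$. Hence the steady cycles with
$J_1\le j<J_2$ account for a decrease of at least $E/4-3\gamma^2\ge E/8$. The first
bound in \eqref{STEADY} now yields
\[
  N_\epsilon(f)\ge J_2-J_1\ge\frac{E\,M(z)^3}{512K^3(\theta\epsilon)^2}.
\]
Since $M$ is nondecreasing, the theorem follows if also $c_0\le1/(512K^3)$.
\end{proof}

\subsection{Necessity of the convergence conditions}

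One more example is needed, to separate the limit from the lower limit. We enlarge
the absolute constant $L_*$ if necessary.

\begin{lemma}\label{LEMSPIKE}
Let $L$ be an unbounded growth function with $L(0)\ge L_*$. There is a function
$f\in C^\infty(\R)$, bounded below and with $|f''(x)|\le L(|x|)$, such that
Algorithm \ref{ALG} with $\epsilon=0$ gives $|f'(x_k)|=1$ for infinitely many $k$.
\end{lemma}

\begin{proof}
In one variable, $H_k=I$. We prescribe $f_0=0$ and $p_k=-\gamma_k$, where
$0<\gamma_k\le1$ and $\gamma_{k+1}/\gamma_k\in\{\frac12,1,2\}$. We also prescribe
$\rho_k\in\{\frac12,\frac18\}$. Thus $\ell_k=\alpha_k\gamma_k$, $x_{k+1}=x_k+\ell_k$ and
$f_{k+1}=f_k-\rho_k(1-\alpha_k/2)\gamma_k\ell_k$.

Let $q_k(x)=f_k-\gamma_k(x-x_k)$. Put $f=q_0$ on $(-\infty,0]$ and
\[
  f(x)=q_k(x)+\chi\Big(\frac{x-x_k}{\ell_k}\Big)\big(q_{k+1}(x)-q_k(x)\big)
  \quad\text{on } [x_k,x_{k+1}].
\]
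On this interval, $|q_{k+1}-q_k|\le2\gamma_k\ell_k$ and $|q_{k+1}'-q_k'|\le\gamma_k$.
Hence $f\ge f_k-1$ and $|f''|\le K_2/\Delta t_k$ there, with an absolute constant $K_2$.
We require $L_*\ge100K_2$.

The data are chosen in stages $i=0,1,\dots$. Stage $i$ has the time step
$t_i=10^{-2}2^{-i}$ and starts with $\gamma_k=1$. Choose $R_i\ge i+1$ with
$L(R_i)\ge K_2/t_{i+1}$. First halve $\gamma_k$ at each iteration until
$\gamma_k\le2^{-i-1}/R_i$. Then keep it fixed until $x_k\ge R_i$. Then double it until
it returns to $1$. The last step of the stage has $\rho_k=1/8$, and the other steps
have $\rho_k=1/2$.

The decrease during stage $i$ is at most $2t_i+2^{-i}$, so $f$ is bounded below. Since
$x_k\to\infty$, the function $f$ is defined and smooth on $\R$. Stage $i+1$ takes place
in $[R_i,\infty)$, which gives $|f''(x)|\le L(|x|)$.
\end{proof}

Combining the results above, we obtain the exact conditions for global convergence.

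\begin{theorem}\label{THMIFF}
Let $n-m\ge2$ and $\theta\in(0,1]$, and let $L$ be a growth function with
$L(0)\ge L_*$. Consider all infinite sequences generated by Algorithm \ref{ALG} with
$\epsilon=0$ for functions in $\bigcup_{E>0}\cF(L,E)$.
\begin{enumerate}
\item[(i)] They all satisfy $\liminf\|p_k\|=0$ if and only if
$\int_0^\infty dr/L(r)=\infty$.
\item[(ii)] They all satisfy $\lim\|p_k\|=0$ if and only if $L$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{THMCONV} gives sufficiency. Necessity follows from Theorem \ref{THMLOW}
with a sufficiently small tolerance in case (i), and from Lemma \ref{LEMSPIKE} in
case (ii).
\end{proof}

Neither condition changes when a positive constant is added to $L$, so the
requirement $L(0)\ge L_*$ excludes no rate of growth.

As an illustration, let $L(r)=L_0(1+r)^\nu$ with $L_0\ge L_*$. Then
$M(z)=L_0\big(1+(1-\nu)L_0z\big)^{\nu/(1-\nu)}$ for $0\le\nu<1$, and
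$M(z)=L_0\exp(L_0z)$ for $\nu=1$. Table \ref{TAB} lists the resulting bounds.

\begin{table}[ht]
\centering
\caption{Worst-case number of iterations of Eptctr for $L(r)=L_0(1+r)^\nu$ and small
$\epsilon$. The implied constants depend at most on $\nu$.}\label{TAB}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|}
\hline
Growth & $\sup\{N_\epsilon(f):\ f\in\cF(L,E)\}$ \\ \hline
$\nu=0$ & $\Theta\big(L_0^3E(\theta\epsilon)^{-2}\big)$ \\ \hline
$0<\nu<1$ & $\Theta\big(L_0^{3/(1-\nu)}E^{(1+2\nu)/(1-\nu)}
            (\theta\epsilon)^{-(2+\nu)/(1-\nu)}\big)$ \\ \hline
$\nu=1$ & $\exp\big(\Theta(L_0E/(\theta\epsilon))\big)$ \\ \hline
$\nu>1$ & $\infty$ \\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

We have replaced the global Lipschitz assumption in the convergence theorem for
Eptctr by the condition $\int^\infty dr/L(r)=\infty$, and we have shown that this
condition cannot be weakened. Under the original assumption, the whole sequence of
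projected gradients tends to zero. The bounds \eqref{MAIN} determine the worst-case
complexity for every rate of growth, up to absolute constants that we have not tried
to optimize. The results also cover the pairs that the pseudocode of \cite{LLX} stores
after rejected steps.

For constant $L$, the worst case exceeds the classical bound $O(LE\epsilon^{-2})$ of the
projected gradient method by the factor $(L/\theta)^2$. Theorem \ref{THMLOW} shows that
this factor belongs to the method and not to its analysis. It arises because the
curvature test permits steps whose angle with $-p_k$ has a cosine of order $\theta/L$.
Our examples are nonconvex and are built from cutoff functions. The exact growth
condition and complexity for convex or polynomial objectives remain to be determined.

\end{document}
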